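# RECOVERY OF A GAUSSIAN-MIXTURE REFLECTIVITY BY THE GMED ITERATIVE ALGORITHM WITH LONG FILTERS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The iterates of Wiggins' minimum entropy deconvolution, and of its generalization (GMED) to the varimax norm $V_2^p$, $p>2$, accumulate at stationary points. This does not tell whether they deconvolve. We consider one noise-free trace, formed from a well-conditioned wavelet of length $2d+1$ and arbitrary phase, and from $N$ independent reflection coefficients. Their law is a Gaussian scale mixture with bounded nonconstant scale, such as a Bernoulli–Gaussian law. We prove that the unmodified iteration recovers the reflectivity with high probability for all filter lengths $d\log^2N\le l\le N/\log^CN$. The starting filter must be short and centered, and its response must have a bounded spectrum and one tap exceeding the others by a fixed factor. The convergence is linear, and the asymptotic error is determined exactly. For uniform recovery, the upper limit on $l$ is optimal apart from the power of the logarithm. In contrast, for $l\ge N^{2/p}\log^CN$ in the same range, every global maximizer of $V_2^p$ is asymptotically uncorrelated with every shift of the reflectivity.

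## §1 Introduction

Minimum entropy deconvolution (MED) was introduced by Wiggins [1] to recover a spiky reflectivity $r$ from a trace $x=w*r$ when the wavelet $w$ is unknown and need not have minimum phase. In its generalized form, one seeks a filter $F$ of length $l$ whose output $Y=XF=x*F$ has a large varimax norm

$$V_2^p(Y)=\big(\|Y\|_p/\|Y\|_2\big)^p,\qquad p>2. \tag{1.1}$$

Let $K$ be the orthogonal projection onto $\operatorname{Im}X$, and let $\phi(y)=|y|^{p-2}y$ act componentwise. The iterative procedure is

$$\text{GMED}:\qquad Y_{(0)}=XF_{(0)},\qquad Y_{(k+1)}=K\phi(Y_{(k)})/\|K\phi(Y_{(k)})\|_\infty . \tag{1.2}$$

Wiggins' algorithm is the case $p=4$. Tang and Wang [2] proved that $V_2^p$ does not decrease along (1.2) and that every accumulation point is stationary. The purpose of the method, however, is to find $r$.

Donoho [3] justified the criterion in the limit of long traces. Shalvi and Weinstein [4] analyzed a related iteration with exact statistics and showed that the largest tap of the combined response takes over. On a finite trace the choice of $l$ is an old difficulty [5], and the best value of the criterion tends to belong to a single spike [6]. For independent component analysis, Auddy and Yuan [7] proved that the maximizer of the sample kurtosis is inconsistent when the sample size is much less than the squared dimension. They therefore replaced the sample moments by other estimates.

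Guarantees for one finite trace are known for other algorithms. The method of Kuo, Zhang, Lau and Wright [8] needs a spike density at most of order $d^{-1/2}$ and a trace length polynomial in the wavelet length. The convex program of Sun and Donoho [9] needs only of order $l\log l$ samples when the inverse of the wavelet has finite length $l$. It requires the density to lie below a threshold set by the quality of the initial guess. Both methods give exact recovery, which MED does not. We know of no earlier recovery theorem for (1.2) with a growing filter length.

In this paper the trace is noise-free, the reflectivity consists of $N$ independent samples of a Gaussian scale mixture with bounded nonconstant scale, and the wavelet is well conditioned, with length $2d+1$. Definition 2.1 gives the precise hypotheses. For $d\log^2N\le l\le N$, the following hold with probability tending to one.

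1. If $l\le N/\log^CN$, then GMED converges linearly to a strict local maximizer which, after scaling, is uniformly close to $r$. The relative squared error is asymptotic to $\Gamma l/N$ with an explicit $\Gamma$ (Theorem 4.1). The starting filter must be short and centered, and $w*F_{(0)}$ must have a bounded spectrum and a leading tap. The margin of this tap may be any fixed positive number, whatever the density, so the start need not be near the solution.
2. The global maximizers recover a shift of $r$ if $l\le N^{\min(2/p,1/2)}/\log^CN$. They are asymptotically uncorrelated with every shift of $r$ if $N^{2/p}\log^CN\le l\le N/\log^CN$ (Theorem 5.1).
3. If $l(\log N)^{(p-2)/2}/N\to\infty$, no local maximizer is uniformly close to $r$ (Theorem 5.2).

Thus, in this model and up to logarithms, Wiggins' criterion fails at $l=\sqrt N$, while his algorithm succeeds up to $l=N$.

The main task is to show that no output sample grows into a spike. For independent observations, such statements are proved by leaving one observation out [10], sometimes together with random sign changes [11]. Here each row of $X$ overlaps about $2l$ others. Convolutional dependence was treated in [12] by uniform estimates, but statement 2 shows that the $p$-th moment does not concentrate uniformly over filters. We use instead that the iterates are odd functions of the data, and prove that they are stable under small changes of the data. Gaussian concentration then bounds them in time and in frequency, and these two bounds give the stability of the next iterate.

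## §2 The Model and the Ideal Iterative Procedure

Vectors are sequences indexed by the integers, and $v_j$ denotes a component of $V$. We write $\tau$ for transposition, $\check V$ for time reversal, $U\cdot V$ for the componentwise product, and $e_0$ for the unit spike at $0$. The space of sequences supported in $J$ is $\Re^J$, and $\Pi_J$ is restriction to $J$. Put

$$\hat V(\omega)=\sum_tv_te^{it\omega},\qquad \|V\|_*=\max_\omega|\hat V(\omega)|.$$

Then

$$\|V\|_2\le\|V\|_*\le\|V\|_1,\qquad \|U*V\|_2\le\|U\|_*\|V\|_2,\qquad \|U*V\|_*\le\|U\|_*\|V\|_*. \tag{2.1}$$

Let $\Omega$ consist of $N^2$ equally spaced frequencies, and let $J$ be an interval of length at most $4N$. The $L^1$ bound for the Dirichlet kernel and Bernstein's inequality give

$$\|\Pi_JV\|_*\le C\log N\,\|V\|_*,\qquad \|U\|_*\le2\max_{\omega\in\Omega}|\hat U(\omega)|\quad(U\in\Re^J). \tag{2.2}$$

Induced operator norms carry the same subscripts as the vector norms.

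**Definition 2.1.** *Fix $p>2$, $\kappa\ge1$, $0\le\rho<1$, and a bounded nonconstant random variable $\sigma\ge0$ with $\mathbb E\sigma^2=1$. The model consists of the following hypotheses.*

(H1) *For $1\le t\le N$, $r_t=\sigma_tg_t$, where the $\sigma_t$ are copies of $\sigma$, the $g_t$ are standard normal, and all are independent. For other $t$, $r_t=0$.*

(H2) *The trace is $x=w*r$, where $w\in\Re^{[-d,d]}$ is deterministic, $d\ge1$, and $1\le|\hat w|\le\kappa$. Filters are supported in $\Lambda_0=[-n,n]$, and $l=2n+1$ satisfies $d\log^2N\le l\le N$.*

(H3) *The starting filter $F_{(0)}\in\Re^{[-d,d]}$ is deterministic. Its response $A_0=w*F_{(0)}$ satisfies $a_0=1$, $|a_j|\le\rho$ for $j\ne0$, and $\|A_0\|_*\le\kappa$.*

The Bernoulli–Gaussian law of density $\theta\in(0,1)$ is the case where $\sigma=\theta^{-1/2}$ with probability $\theta$, and $\sigma=0$ otherwise. The wavelet and the starting filter may vary with $N$. A fixed pair is covered, after shifting and scaling, whenever $\hat w$ has no zero and $w*F_{(0)}$ has a unique entry of largest modulus.

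Set

$$\Lambda=[-n-d,n+d],\quad L=l+2d,\quad T=[1,N]+\Lambda,\quad \epsilon=\sqrt{L/N},\quad \beta=\min(1,p-2).$$

Throughout, $N$ is large. The constants $c,C>0$ depend only on the data fixed in Definition 2.1. All estimates are uniform in $d,l,w,F_{(0)}$ and the iteration number. We write $a\prec b$ if $a\le b(\log N)^{C'}$ for large $N$, with $C'$ depending only on $p$. Except in Lemma 2.1 and Theorem 5.2, we assume

$$l\le N/(\log N)^{C_1}. \tag{2.3}$$

The exponent $C_1=C_1(p)$ is chosen last. It is so large that $\epsilon^{\beta/6}$, multiplied by any of the finitely many logarithmic factors hidden in the signs $\prec$, tends to zero.

Let $R:\Re^\Lambda\to\Re^T$ be given by $RS=r*S$. Its rows are $R_t=(r_{t-j})_{j\in\Lambda}$, and $R^\tau V=\Pi_\Lambda(\check r*V)$. Let $P$ be the orthogonal projection of $\Re^\Lambda$ onto $\mathcal W=w*\Re^{\Lambda_0}$. Then $\operatorname{Im}X=R\mathcal W$, and $I-P$ has rank $2d$.

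**Lemma 2.1.** *We have $\|P\|_*\prec1$. If $V$ is supported in $[-n/2,n/2]$, then*

$$\|V-PV\|_2\le N^{-10}\|V\|_2. \tag{2.4}$$

*Proof.* Suppose that $u\in\Re^{[-2d,2d]}$ and $1\le|\hat u|\le\kappa$. By Bernstein's inequality and Taylor's formula,

$$|\hat u(\omega+i\eta)-\hat u(\omega)|\le\kappa(e^{2d|\eta|}-1)\le1/2\qquad(|\eta|\le c/d).$$

So the convolution inverse satisfies $|(u^{-1})_j|\le2e^{-c|j|/d}$. Its $\ell^1$ tail beyond $n/2$ is smaller than every fixed power of $1/N$. Approximating $V$ by $w*\Pi_{\Lambda_0}(w^{-1}*V)$ gives (2.4).

Let $\mathcal TF=\Pi_{\Lambda_0}(\check w*w*F)$ on $\Re^{\Lambda_0}$. Since $PV=w*\mathcal T^{-1}\Pi_{\Lambda_0}(\check w*V)$, it remains to show that $\|\mathcal T^{-1}\|_*\prec1$. By the Fejér–Riesz theorem, $\check w*w=\check u*u$, where $u\in\Re^{[0,2d]}$ and $u^{-1}$ is supported in $[0,\infty)$. For $B\in\Re^{[-n,0]}$ put

$$F=u^{-1}*\Pi_{[-n,0]}(\check u^{-1}*B).$$

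As $\check u^{-1}*B$ vanishes at positive times, $\check u*u*F$ agrees with $B$ on $[-n,\infty)$. Moreover, $F$ vanishes to the left of $-n$, and its part to the right of $n$ has $\ell^1$ norm at most $N^{-10}\|B\|_*$. By (2.2), $\|\Pi_{\Lambda_0}F\|_*\prec\|B\|_*$.

The case $B\in\Re^{[1,n]}$ follows by time reversal. Splitting a general $B$ into these two parts, we obtain a linear map $\mathcal T_1$ with $\|\mathcal T_1\|_*\prec1$ and $\|\mathcal T\mathcal T_1-I\|_*\le1/2$. A Neumann series completes the proof. ∎

We next replace averages over the trace by expectations. Let $\xi=(\xi_j)_{j\in\Lambda}$ consist of independent copies of $r_1$, and define

$$M(A)=\mathbb E[\phi'(A^\tau\xi)\xi\xi^\tau],\qquad m(A)=\mathbb E[\phi(A^\tau\xi)\xi]=\frac{M(A)A}{p-1},\qquad \pi(V)=V/v_0.$$

The ideal procedure and its coefficients are

$$A_{k+1}=\pi(m(A_k)),\qquad \lambda_k=m(A_k)_0,\qquad \nu_k=\mathbb E\phi'(A_k^\tau\xi). \tag{2.5}$$

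We allow $k=\infty$, with

$$A_\infty=e_0,\qquad \lambda_\infty=\mu:=\mathbb E|r_1|^p,\qquad \nu_\infty=\nu:=(p-1)\mathbb E|r_1|^{p-2}.$$

The matrix $M(e_0)$ is diagonal and equals $\nu I$ on $e_0^\perp$. The next lemma is a form of the leading-tap principle of [4]. For related comparisons of Gaussian mixtures, see [13].

**Lemma 2.2.** *There is a constant $q\in(0,1)$ such that, for every $k$, $A_k$ is supported in $[-2d,2d]$ and*

$$\|A_k-e_0\|_2\le\kappa q^k,\qquad \|A_k\|_*\le C,\qquad \mu\le\lambda_k\le C,\qquad 0\le\nu_k\le q\lambda_k,$$

$$\|M(A_k)-M(e_0)\|_2+|\lambda_k-\mu|\le Cq^{\beta k}.$$

*Proof.* Let $a_0=1$, $|a_j|\le\rho$ for $j\neq0$, and $\|A\|_2\le\kappa$. In this proof $\sigma_j$ denotes the scale of $\xi_j$. Put $\gamma=(p-2)/2$, $v=\sum a_j^2\sigma_j^2$ and $c_p=\mathbb E|g_1|^p$. Gaussian integration by parts gives

$$m(A)_j=\alpha_ja_j,\qquad \alpha_j=c_p\mathbb E[\sigma_j^2v^\gamma],\qquad \bar\alpha:=\mathbb E\phi'(A^\tau\xi)=c_p\mathbb Ev^\gamma .$$

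In particular $\mu\le\alpha_0\le C$, and $\alpha_j=\bar\alpha$ when $a_j=0$.

For $j\ne0$, let $v'$ be obtained from $v$ by exchanging $\sigma_0$ and $\sigma_j$. Then

$$\alpha_0-\alpha_j=\tfrac12c_p\,\mathbb E[(\sigma_0^2-\sigma_j^2)(v^\gamma-v'^\gamma)],\qquad v-v'=(1-a_j^2)(\sigma_0^2-\sigma_j^2).$$

The integrand is nonnegative. With probability at least $c$ we have $|\sigma_0^2-\sigma_j^2|\ge c$. On this event the integrand is bounded below by a positive constant, because $v,v'\in[0,C]$. Hence $0\le\alpha_j\le q\alpha_0$ with a constant $q<1$. By induction this proves the claims about the support, $\|A_k-e_0\|_2$, and the sizes of $\lambda_k$ and $\nu_k$.

By independence,

$$\alpha_j-\bar\alpha=c_p\mathbb E\big[(\sigma_j^2-1)\big(v^\gamma-(v-a_j^2\sigma_j^2)^\gamma\big)\big].$$

Since $1-(1-z)^\gamma\le\max(1,\gamma)z$ on $[0,1]$, we get $\sum_j|\alpha_j-\bar\alpha|\le C\,\mathbb Ev^\gamma\le C$. Thus $\|m(A)-\bar\alpha A\|_1\le C$. It follows that $\|A_{k+1}\|_*\le q\|A_k\|_*+C$, so these norms are bounded.

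The last claim follows from Hölder's inequality, the subgaussian moment bounds for linear forms in $\xi$, and

$$|\phi'(a)-\phi'(b)|\le C|a-b|^\beta(|a|+|b|)^{p-2-\beta}. \tag{2.6}$$

∎

## §3 The Estimates for One Step

We use four standard inequalities.

* *Gaussian concentration* [14]. If $f$ is $1$-Lipschitz and $g$ is a standard normal vector, then $\mathbb P(f(g)-\mathbb Ef(g)\ge u)\le e^{-u^2/2}$.
* *Bounded differences* [14]. If changing any one of $m$ independent variables changes $f$ by at most $b$, then $\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-2u^2/(mb^2)}$.
* *Hanson–Wright* [15]. For a fixed matrix $B$ with Frobenius norm $\|B\|_F$,
$$\mathbb P(|r^\tau Br-\mathbb Er^\tau Br|\ge u)\le2\exp\big(-c\min(u^2/\|B\|_F^2,\ u/\|B\|_2)\big).$$
* *Matrix sums.* Let $B_i$ be independent centered random matrices with at most $N$ rows and columns. Put $m=\lceil\log N\rceil$ and $[B]=(\mathbb E\|B\|_2^m)^{1/m}$. Symmetrization and the type 2 inequality for Schatten classes [16] give
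$$\Big[\sum B_i\Big]\le Cm\Big(\sum[B_i]^2\Big)^{1/2}. \tag{3.1}$$

**Lemma 3.1.** *Let $\mathcal A=-\mathcal A$ be a Borel subset of $\Re^N$, and let $f$ be an odd real Borel function on $\mathcal A$. Suppose that $|f(g)-f(\tilde g)|\le b$ whenever $g,\tilde g\in\mathcal A$ and $\|g-\tilde g\|_2\le\log N$. Then, for standard normal $g$,*

$$\mathbb P(g\in\mathcal A,\ |f(g)|>b)\le2e^{-(\log N)^2/8}.$$

*Proof.* Let $\mathcal B=\{g\in\mathcal A:f(g)>b\}$, which we may suppose nonempty. Its distance from $-\mathcal B$ is at least $\log N$. The function $\frac12(\operatorname{dist}(g,-\mathcal B)-\operatorname{dist}(g,\mathcal B))$ is $1$-Lipschitz on $\Re^N$. It is odd, so its mean is zero, and it is at least $\frac12\log N$ on $\mathcal B$. Gaussian concentration bounds the measure of $\mathcal B$, and $-\mathcal B$ has the same measure. ∎

We always apply this lemma conditionally on $\sigma_1,\dots,\sigma_N$, and separately to real and imaginary parts.

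Put $U_k=RA_k$, and define $\Xi_k=\phi'(U_k)-\nu_k$ on $T$, with $\Xi_k=0$ elsewhere. For a vector $V$, write $V^\omega=(v_te^{it\omega})_t$. Let $G=R^\tau R/N$.

**Lemma 3.2.** *There is an event $\mathcal E$, invariant under $g\to-g$ and of probability at least $1-N^{-5}$, on which the following hold for all $k\in\{0,\dots,N,\infty\}$ and $\omega\in\Omega$.*

(a) $\|U_k\|_\infty\le\log N$, $\ \|U_k-r\|_\infty\prec q^k$, *and* $\|r\|_*+\|\phi(U_k)\|_*\prec\sqrt N$.

(b) $\|G-I\|_2+\|G-I\|_*\prec\epsilon$.

(c) $\|N^{-1}R^\tau\operatorname{diag}(\phi'(U_k))R-M(A_k)\|_2\prec\epsilon$.

(d) $\|R^\tau\Xi_k^\omega\|_2\prec\epsilon N$.

(e) $\Xi_k=\Xi'+\Xi''$, *where* $\|\Xi'\|_*\prec\epsilon^{-1/2}\sqrt N$ *and* $\|\Xi''\|_2\prec\epsilon^{\beta/4}\sqrt N$.

*Proof.* All these assertions are unchanged under $g\to-g$. By a union bound, it suffices to have failure probability $O(N^{-10})$ for each $k$ and each frequency in $\Omega$. Write $U=U_k$.

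(a) Given the scales, the components of $U$ and $U-r$ and the values of $\hat r$ are Gaussian. Their tail bounds and (2.2) give all the claims except the one on $\phi(U)$. On the symmetric set $\{\|U\|_\infty\le\log N\}$, the map $g\mapsto\phi(U)$ is odd. Since $\|A_k\|_*\le C$, its Lipschitz constant in $\ell^2$ is $\prec1$. Now apply Lemma 3.1 to its Fourier transform on $\Omega$.

(b) Let $\zeta=N^{-1}\check r*r-e_0$ and $\zeta'=\Pi_{(-L,L)}\zeta$. Then $(G-I)V=\Pi_\Lambda(\zeta'*V)$. The variable $N\hat\zeta'(\omega)$ is a centered quadratic form in $r$, whose matrix has $\|B\|_F^2\le2NL$ and $\|B\|_2\le2L$. Hanson–Wright gives $\|\zeta'\|_*\prec\epsilon$, and (2.1), (2.2) give (b).

(c), (d) Divide $T$ into consecutive blocks $J$ of length $L$, the last possibly shorter. Consider

$$\sum_{t\in J}\phi'(u_t)R_tR_t^\tau\qquad\text{and}\qquad\sum_{t\in J}(\phi'(u_t)-\nu_k)e^{it\omega}R_t .$$

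These sums depend only on $\Pi_{J-\Lambda}r$. Hence the even-numbered blocks are independent, and so are the odd-numbered ones. We have $\|\Pi_JR\|_2\le\|\Pi_{J-\Lambda}r\|_*$. By (2.2) and Gaussian moment bounds, the $L^{4m}$ norm of this variable is $\prec\sqrt L$, and that of $\|\phi'(U)\|_\infty$ is $\prec1$. So both block sums have $[\,\cdot\,]\prec L$.

By (3.1) and Markov's inequality, the two total sums differ from their means by $\prec L\sqrt{N/L}=\epsilon N$. The second sum is odd in $g$, so its mean is zero. In the first, each of the $N-L+1$ *interior* times, those with $t-\Lambda\subset[1,N]$, contributes $M(A_k)$ to the mean. Each of the other $O(L)$ times contributes a matrix of bounded norm.

(e) Put $\eta=\epsilon^{1/4}$ and $f_0=\min(\phi',\phi'(\log N))$. Let $f$ be the convolution of $f_0$ with a smooth even probability density of width $\eta$. Then $|f-f_0|\prec\eta^\beta$ and $|f'|+|f''|\prec\eta^{-2}$. Define $\Xi'=f(U)-\mathbb Ef(U)$ on $T$. When (a) holds, the components of $\Xi''=\Xi_k-\Xi'$ are $\prec\eta^\beta$ at interior times and $\prec1$ at the others. This gives the bound on $\Xi''$.

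As a function of $g$, $\hat\Xi'(\omega)$ has Lipschitz constant $\prec\eta^{-2}\sqrt N$. Given the scales, $u_t$ is normal with a variance $v_t$, and

$$\frac{d}{dv}\mathbb Ef(\sqrt v\,g_1)=\tfrac12\mathbb Ef''(\sqrt v\,g_1).$$

Changing one scale changes $(v_t)$ by at most $C$ in $\ell^1$. It therefore changes the conditional mean of $\hat\Xi'(\omega)$ by $\prec\eta^{-2}$. Gaussian concentration and bounded differences together give $|\hat\Xi'(\omega)|\prec\eta^{-2}\sqrt N$. ∎

On $\mathcal E$, define $Q=\sum_{i\ge0}(P(I-G))^iP$. By Lemmas 2.1 and 3.2(b),

$$\|Q-P\|_2\prec\epsilon,\qquad \|Q\|_*\prec1,\qquad Q=QP,\qquad PGQ=P,\qquad QGS=S\quad(S\in\mathcal W). \tag{3.2}$$

Consequently $K=RQR^\tau/N$. For $S\in\Re^\Lambda$ set

$$\Psi(S)=N^{-1}QR^\tau\phi(RS),\qquad \Phi=\pi\circ\Psi,$$

and let

$$S_0=A_0,\qquad S_{k+1}=\Phi(S_k),\qquad Y_k=RS_k. \tag{3.3}$$

All $S_k$ lie in $\mathcal W$. By homogeneity, $Y_k$ is a positive multiple of the GMED iterate $Y_{(k)}$ as long as $\Psi(S_i)_0>0$ for $i<k$.

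Put $P_0=I-e_0e_0^\tau$, and introduce the convex sets

$$\mathcal D_k=\{S\in\Re^\Lambda:\ s_0=1,\ \|S-A_k\|_2\le\epsilon^{1/2},\ \|R(S-A_k)\|_\infty\le\epsilon^{1/2}\}.$$

**Lemma 3.3.** *On $\mathcal E$, for $k\in\{0,\dots,N,\infty\}$ and $S\in\mathcal D_k$, we have, with errors measured in $\|\cdot\|_2$,*

$$N^{-1}R^\tau\operatorname{diag}(\phi'(RS))R=M(A_k)+o(1),\qquad \Psi(S)=\lambda_kA_{k+1}+o(1), \tag{3.4}$$

$$\Phi'(S)=(\nu/\mu)P_0P+O(q^{\beta k})+o(1)\quad\text{on }e_0^\perp, \tag{3.5}$$

$$\|\Phi(A_k)-A_{k+1}\|_2\prec\epsilon. \tag{3.6}$$

*Proof.* By (2.6), $\|\phi'(RS)-\phi'(U_k)\|_\infty\prec\epsilon^{\beta/2}$. With Lemma 3.2(b), (c), this proves the first part of (3.4). Hence $\Psi'(S)=PM(A_k)+o(1)$.

By homogeneity, $\Psi(A_k)=\Psi'(A_k)A_k/(p-1)$. Lemma 3.2(c) and (3.2) give $\|\Psi(A_k)-Pm(A_k)\|_2\prec\epsilon$. By (2.4) and (2.5), $\|\Psi(A_k)-\lambda_kA_{k+1}\|_2\prec\epsilon$. This proves (3.6), and integration of $\Psi'$ along a segment gives the second part of (3.4).

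Finally, $\pi'(V)=v_0^{-1}(I-\pi(V)e_0^\tau)$, so

$$\Phi'(S)=\lambda_k^{-1}(I-A_{k+1}e_0^\tau)PM(A_k)+o(1).$$

Lemma 2.2 turns this into (3.5). ∎

Let $q_1=(1+q)/2$. Since $\nu/\mu\le q$, the map $\Phi$ is Lipschitz on $\mathcal D_k$ with constant $\ell_k=q_1+Cq^{\beta k}$, and $\ell_\infty=q_1$. The first few $\ell_k$ may exceed $1$, but $\ell_i\cdots\ell_{j-1}\le Cq_1^{j-i}$. Therefore, for nonnegative numbers,

$$z_0=0,\quad z_{i+1}\le\ell_iz_i+z\ \ (i<k)\qquad\Longrightarrow\qquad z_k\le Cz. \tag{3.7}$$

## §4 The Proof of the Recovery

We must show that $S_k$ stays in $\mathcal D_k$. Define

$$\Delta_k=S_k-A_k,\qquad Z_k=R\Delta_k=Y_k-U_k,\qquad H_k=\phi(Y_k)-\phi(U_k)-\nu_kZ_k .$$

Under $g\to-g$, the vector $S_k$ is unchanged, while $Z_k$ and $H_k$ change sign.

**Lemma 4.1.** *With probability at least $1-N^{-4}$, the event $\mathcal E$ holds and, for all $k\le N$,*

$$\|\Delta_k\|_2\prec\epsilon,\qquad \|Z_k\|_\infty\prec\epsilon,\qquad \|H_k\|_*\prec\epsilon^{\beta/4}\sqrt N. \tag{4.1}$$

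*Proof.* Let $\mathcal E_k$ be the event that $\mathcal E$ holds, that $S_0,\dots,S_k$ are defined, and that

$$\|Z_i\|_\infty\le\epsilon^{2/3},\qquad \|H_i\|_*\le\sqrt N\qquad(i\le k). \tag{4.2}$$

These events are invariant under $g\to-g$, and $\mathcal E_0=\mathcal E$. We show that $\mathcal E_{k-1}$ implies (4.1) for the index $k$, outside an event of probability $N^{-10}$. Since (4.1) implies (4.2), the lemma will follow. Only (4.2) is used as the inductive hypothesis, so the powers of the logarithm do not grow with $k$.

*Step 1. Bounds on $\mathcal E_{k-1}$.* If $S_i\in\mathcal D_i$, then

$$\|\Delta_{i+1}\|_2\le\ell_i\|\Delta_i\|_2+\|\Phi(A_i)-A_{i+1}\|_2 .$$

Induction on $i$, using (3.6), (3.7) and (4.2), shows that $S_i\in\mathcal D_i$ for $i<k$ and that $\|\Delta_i\|_2\prec\epsilon$ for $i\le k$.

For $i<k$, (3.2) gives

$$\Psi(S_i)=\nu_iS_i+N^{-1}QR^\tau\big(H_i+\phi(U_i)-\nu_iU_i\big).$$

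The vector in parentheses has $*$-norm $\prec\sqrt N$, and so does $r$. By (2.1) and (2.2), the last term has $*$-norm $\prec1$. By (3.4), $\Psi(S_i)_0\ge c$ and $\nu_i/\Psi(S_i)_0\le q_1$. Summing a geometric series, we obtain

$$\|S_i\|_*+\|\Delta_i\|_*\prec1\quad(i\le k),\qquad \|\phi(Y_i)\|_*\prec\sqrt N\quad(i<k). \tag{4.3}$$

The second bound follows from the first and from $\phi(Y_i)=H_i+\phi(U_i)+\nu_i\,r*\Delta_i$.

*Step 2. Stability.* Fix the scales. Let $g,\tilde g$ both belong to $\mathcal E_{k-1}$, with $\|g-\tilde g\|_2\le\log N$. A tilde marks the quantities formed from $\tilde g$. Thus $\|r-\tilde r\|_2\prec1$. We claim that

$$\|S_k-\tilde S_k\|_2\prec N^{-1/2}. \tag{4.4}$$

For $i<k$,

$$\|R\tilde\Delta_i\|_\infty\le\|\tilde Z_i\|_\infty+\|r-\tilde r\|_2\|\tilde\Delta_i\|_2\le\epsilon^{1/2}.$$

So $\tilde S_i$ belongs to the set $\mathcal D_i$ formed from $r$, and

$$\|S_{i+1}-\tilde S_{i+1}\|_2\le\ell_i\|S_i-\tilde S_i\|_2+\|\Phi(\tilde S_i)-\tilde\Phi(\tilde S_i)\|_2. \tag{4.5}$$

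Let $V=\tilde\Psi(\tilde S_i)\in\mathcal W$. It is a bounded multiple of $\tilde S_{i+1}$, so $\|V\|_*\prec1$. Introduce the residuals

$$W=\phi(R\tilde S_i)-RV,\qquad \tilde W=\phi(\tilde R\tilde S_i)-\tilde RV .$$

By (3.2), $P\tilde R^\tau\tilde W=0$, and therefore

$$\Psi(\tilde S_i)-V=N^{-1}QR^\tau W=N^{-1}Q\big[R^\tau(W-\tilde W)+(R-\tilde R)^\tau\tilde W\big].$$

Both $R\tilde S_i$ and $\tilde R\tilde S_i$ have components $\prec1$. So (2.1) and (4.3) yield

$$\|W-\tilde W\|_2\prec(\|\tilde S_i\|_*+\|V\|_*)\|r-\tilde r\|_2\prec1,$$

$$\|(R-\tilde R)^\tau\tilde W\|_2\le\|r-\tilde r\|_2\|\tilde W\|_*\prec\sqrt N .$$

Since $\|R\|_2\le2\sqrt N$, we get $\|\Psi(\tilde S_i)-V\|_2\prec N^{-1/2}$. The map $\pi$ has bounded derivative near $V$, so the last term of (4.5) is $\prec N^{-1/2}$. Now (3.7) proves (4.4).

*Step 3. The bound in time.* For the same pairs $g,\tilde g$,

$$Z_k-\tilde Z_k=R(S_k-\tilde S_k)+(r-\tilde r)*\tilde\Delta_k. \tag{4.6}$$

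Each row of $R$ has norm $\prec\sqrt L$. By (4.4) and the Cauchy inequality, each component of (4.6) is $\prec\epsilon$. Apply Lemma 3.1 on $\mathcal E_{k-1}$ to each component of $Z_k$. We obtain $\|Z_k\|_\infty\prec\epsilon$ on a symmetric event $\mathcal E'\subset\mathcal E_{k-1}$ with $\mathbb P(\mathcal E_{k-1}\setminus\mathcal E')\le N^{-11}$.

*Step 4. The bound in frequency.* Now let $g,\tilde g\in\mathcal E'$ with $\|g-\tilde g\|_2\le\log N$, and drop the index $k$. By (4.3) and (4.4),

$$\|Y-\tilde Y\|_2+\|U-\tilde U\|_2\prec1 .$$

The mean-value theorem gives

$$H-\tilde H=\Xi\cdot(Z-\tilde Z)+\delta\cdot(Y-\tilde Y)-\delta'\cdot(U-\tilde U), \tag{4.7}$$

where, by (2.6), $|\delta_t|+|\delta'_t|\prec(\epsilon+|u_t-\tilde u_t|)^\beta$ for $t\in T$. By Jensen's inequality, $\|\delta\|_2+\|\delta'\|_2\prec\epsilon^\beta\sqrt N$. Hence the last two terms of (4.7) have $\ell^1$ norm $\prec\epsilon^\beta\sqrt N$.

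By (4.6), the Fourier transform of the first term at $\omega\in\Omega$ equals

$$(R^\tau\Xi^\omega)^\tau(S-\tilde S)+(\Xi^\omega)^\tau\big((r-\tilde r)*\tilde\Delta\big).$$

The first summand is $\prec\epsilon\sqrt N$ in modulus, by Lemma 3.2(d) and (4.4). By (2.1) and Lemma 3.2(e), the modulus of the second is at most

$$\|r-\tilde r\|_2\big(\|\tilde\Delta\|_2\|\Xi'\|_*+\|\tilde\Delta\|_*\|\Xi''\|_2\big)\prec(\epsilon^{1/2}+\epsilon^{\beta/4})\sqrt N .$$

Thus $\hat H(\omega)$ changes by $\prec\epsilon^{\beta/4}\sqrt N$ between $g$ and $\tilde g$. Lemma 3.1 on $\mathcal E'$ and (2.2) give the last bound of (4.1), outside an event of probability $N^{-11}$. ∎

The next lemma identifies the leading term of the error.

**Lemma 4.2.** *Let $\chi(y)=\phi(y)-\mu y$ and $B=R^\tau\chi(r)/N$. Then, in probability,*

$$\frac Nl\|B\|_2^2\to\mathbb E|r_1|^{2p-2}-\mu^2,\qquad \frac Nl\|B-P_0PB\|_2^2\to0 .$$

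*Proof.* We have $b_j=N^{-1}\sum_tr_{t-j}\chi(r_t)$. Regard each summand as an edge joining $t-j$ to $t$. Since $\chi$ is odd, a product of summands has mean zero if some vertex has odd degree. Also $\mathbb Er_1\chi(r_1)=0$. It follows that the $b_j$ are centered and uncorrelated, that $\mathbb Eb_j^4=O(N^{-2})$, and that

$$\mathbb Eb_j^2=\frac{N-|j|}{N^2}\big(\mathbb E|r_1|^{2p-2}-\mu^2\big)\qquad(j\ne0).$$

Let $i,j\ne0$ and $|i|\ne|j|$, and expand $\operatorname{Cov}(b_i^2,b_j^2)$ over quadruples of edges. A disconnected quadruple contributes zero. Indeed, either the two edges from $b_i^2$ are disjoint from the two edges from $b_j^2$, or both the joint mean and the product of the means vanish by parity. There are $O(N)$ connected quadruples, so the covariance is $O(N^{-3})$. Thus

$$\operatorname{Var}\|B\|_2^2=O(L/N^2+L^2/N^3)=o(l^2/N^2).$$

As $L/l\to1$, the first claim follows. The deterministic matrix $I-P_0P$ has rank at most $2d+1$ and norm at most $2$. Hence $\mathbb E\|B-P_0PB\|_2^2=O(d/N)=o(l/N)$. ∎

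We shall also use the second derivative of the varimax norm. Let $0\ne Y\in\operatorname{Im}X$ and $\lambda=\|Y\|_p^p/\|Y\|_2^2$. Then $Y$ is stationary if and only if $K\phi(Y)=\lambda Y$, as in [2]. For such a $Y$, and for $H\in\operatorname{Im}X$ orthogonal to $Y$, direct differentiation gives

$$\frac{d^2}{dz^2}\log V_2^p(Y+zH)\Big|_{z=0}=\frac p{\|Y\|_p^p}\Big(\sum_t\phi'(y_t)h_t^2-\lambda\|H\|_2^2\Big). \tag{4.8}$$

**Theorem 4.1** (Recovery by the GMED iterative procedure). *There are exponents $C_0$ and $C_1>2C_0$, depending only on $p$, with the following property. Assume* (H1)–(H3) *and $l\le N/(\log N)^{C_1}$. For large $N$, with probability at least $1-N^{-4}$, suitable positive multiples $Y_k$ of the iterates* (1.2) *converge to a vector $Y_*$. Up to scale, $Y_*$ is a strict local maximizer of $V_2^p$ on $\operatorname{Im}X$, and*

$$\|Y_k-Y_*\|_2\le Cq_1^k\|r\|_2\quad(k\ge0),\qquad \|Y_*-r\|_\infty\le(\log N)^{C_0}\sqrt{l/N}. \tag{4.9}$$

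*Here $C$ and $q_1<1$ depend only on $p,\kappa,\rho$ and the law of $\sigma$. Moreover, in probability,*

$$\frac Nl\,\frac{\|Y_*-r\|_2^2}{\|r\|_2^2}\longrightarrow\Gamma=\frac{\mathbb E|r_1|^{2p-2}-\mu^2}{(\mu-\nu)^2}. \tag{4.10}$$

*Proof.* We work on the event of Lemma 4.1. Let $k_0=O(\log N)$ be the least integer with $q^{k_0}\le\epsilon^{2/3}$. For $k\le k_0$, Lemmas 2.2 and 4.1 give $\|S_{k+1}-S_k\|_2\le Cq^k$. For all $k\le N$, together with Lemma 3.2(a), they give

$$\|S_k-e_0\|_2+\|R(S_k-e_0)\|_\infty\prec\epsilon+q^k. \tag{4.11}$$

Thus $S_k\in\mathcal D_\infty$ for $k_0\le k\le N$. On this set $\Phi$ has Lipschitz constant $q_1$. Hence

$$\|S_{k+1}-S_k\|_2\le Cq_1^k \tag{4.12}$$

for $k\le N$.

Consider the ball of radius $N^{-2}$ about $S_N$ in the hyperplane $s_0=1$. It lies in $\mathcal D_\infty$ by (4.11), and $\Phi$ maps it into itself by (4.12). So (4.12) holds for all $k$, and $S_k$ converges to a fixed point $S_*$ in this ball. All the normalizing factors $\Psi(S_k)_0$ are positive by (3.4). With $Y_*=RS_*$, (4.9) follows from (4.11), (4.12) and Lemma 3.2(b).

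We have $K\phi(Y_*)=\lambda Y_*$ with $\lambda=\Psi(S_*)_0=\mu+o(1)$. Taking the inner product with $Y_*$ identifies $\lambda$ with $\|Y_*\|_p^p/\|Y_*\|_2^2$, so $Y_*$ is stationary. Let $H=RS$ be orthogonal to $Y_*$, with $S\in\mathcal W$ and $\|S\|_2=1$. Then $S^\tau GS_*=0$, so $s_0=o(1)$. By (3.4), the bracket in (4.8) equals $N(\nu-\mu+o(1))<0$. Therefore $Y_*$ is a strict local maximizer up to scale.

Finally, put $\Delta=S_*-e_0$. By (2.4), $P_0P\Delta=\Delta+O(N^{-10})$. So (3.5) gives

$$\Phi(S_*)-\Phi(e_0)=(\nu/\mu)\Delta+o(\|\Delta\|_2)+O(N^{-10}).$$

By (2.4) and (3.2),

$$\Psi(e_0)=\mu QGe_0+QB=\mu e_0+QB+O(N^{-10}).$$

Lemma 4.2 and $Q=P+o(1)$ then give $\Phi(e_0)-e_0=B/\mu+o_{\mathbb P}(\epsilon)$. Adding the two expansions,

$$(\mu-\nu)\Delta=B+o(\|\Delta\|_2)+o_{\mathbb P}(\epsilon).$$

Since $\|Y_*-r\|_2^2/\|r\|_2^2=(1+o(1))\|\Delta\|_2^2$, Lemma 4.2 proves (4.10). ∎

For Wiggins' algorithm and the Bernoulli–Gaussian law of density $\theta$, we have $\Gamma=2/(3(1-\theta)^2)$. For a fixed number of parameters, variance formulas of this type go back to Donoho [3].

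## §5 The Maximizers of the Varimax Norm $V_2^p$

We use the following theorem of Krahmer, Mendelson and Rauhut [17]. Let $B$ consist of $m$ fixed rows of a circulant matrix of order $N'$, generated by independent, centered, subgaussian variables of variance one. Suppose that $\delta,\eta\in(0,1)$ and

$$m\ge C\delta^{-2}s\max(\log^2s\,\log^2N',\ \log(1/\eta)),$$

where $C$ depends on the subgaussian constant. Then, with probability at least $1-\eta$, we have $\|BV\|_2^2\le(1+\delta)m\|V\|_2^2$ for every $V$ with at most $s$ nonzero entries.

**Lemma 5.1.** *Let $L'$ be an integer with $\max(L,N^{1/p})\le L'\le N$. With probability tending to one, for every unit vector $S\in\Re^\Lambda$ we can write $RS=Y'+Y''$, with disjoint supports and*

$$\|Y'\|_2^2\le(1+1/\log N)L',\qquad \|Y''\|_\infty\le\log^4N,\qquad \|Y'\|_\infty=\|RS\|_\infty .$$

*Proof.* Enlarge $\Lambda$ to an interval of length $L'$. On the integers modulo $4N$, let $r'$ vanish on $[1,N]$ and consist of new independent copies of $r_1$ elsewhere. Both $r+r'$ and $r-r'$ have independent identically distributed entries, and $R^\tau$ is the average of submatrices of the two corresponding circulants.

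Apply the quoted theorem to both, with $m=L'$, $\delta=1/\log N$, $\eta=1/N$ and $s=\lfloor L'/\log^7N\rfloor$. It gives $\|\Pi_JR\|_2^2\le(1+\delta)L'$ for every set $J$ of $s$ times. Let $Y'$ consist of the $s$ entries of $RS$ of largest modulus. Then $\|Y''\|_\infty^2\le2L'/s\le\log^8N$. ∎

Deconvolution can determine $r$ only up to shift and scale. We therefore measure the quality of an output by

$$\operatorname{cor}(Y)=\max_j\frac{|\sum_ty_tr_{t-j}|}{\|Y\|_2\|r\|_2}.$$

**Theorem 5.1.** *Assume* (H1) *and* (H2)*, and let $C_1=C_1(p)$ be large enough. The following limits hold in probability, uniformly over the global maximizers $Y$ of $V_2^p$ on $\operatorname{Im}X$.*

(i) *If $l\le N^{\min(2/p,1/2)}/(\log N)^{C_1}$, then $\operatorname{cor}(Y)\to1$.*

(ii) *If $N^{2/p}(\log N)^{C_1}\le l\le N/(\log N)^{C_1}$, then $\operatorname{cor}(Y)\to0$ and $\|Y\|_\infty/\|Y\|_p\to1$.*

*Proof.* All estimates below hold with probability tending to one. Write $Y=RS$ with $S\in\mathcal W$ and $\|S\|_2=1$. With $\zeta=N^{-1}\check r*r-e_0$, we have

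$$N^{-1}\sum_ty_tr_{t-j}=s_j+(\zeta*S)_j .$$

Hanson–Wright gives $\|\zeta\|_\infty\prec N^{-1/2}$, and $\|S\|_1\le\sqrt L$. Using Lemma 3.2(b), we obtain, uniformly in unit vectors $S$,

$$\|RS\|_2^2=(1+o(1))N,\qquad \operatorname{cor}(RS)=\|S\|_\infty+o(1). \tag{5.1}$$

(i) Apply Lemma 5.1 with $L'=\lfloor N^{2/p}/\log N\rfloor$. It gives

$$\|RS\|_p^p\le o(N)+\sum_tf((RS)_t),\qquad f(y)=\min(|y|,\log^4N)^p .$$

For fixed $S$, the mean of the sum is at most $|T|\,\mathbb E|S^\tau\xi|^p$; at the times that are not interior, this uses Jensen's inequality. Split the sum into even and odd blocks, as in Lemma 3.2. By bounded differences, it exceeds its mean by $N/\log N$ with probability at most $4\exp(-cN/(L\log^{8p+2}N))$.

The unit sphere has a $1/N$-net with at most $(3N)^L$ points. Passing to the nearest net point changes the sum by $\prec1$. Since $L^2\le N/\log^{8p+4}N$, a union bound gives

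$$\|RS\|_p^p/N\le\mathbb E|S^\tau\xi|^p+o(1)$$

for all unit $S$, where the expectation is over $\xi$ only. On the other hand, $\|RPe_0\|_p^p/N\to\mu$ by (2.4) and the law of large numbers. By (5.1), a global maximizer satisfies $\mathbb E|S^\tau\xi|^p\ge\mu-o(1)$.

Suppose that $\|S\|_\infty^2\le1-\eta$ with a fixed $\eta\in(0,1/3)$. Then some set $J$ has $a=\sum_{j\in J}s_j^2\in[\eta,1-\eta]$. Let $\sigma_j$ denote the scale of $\xi_j$. The sum $\sum s_j^2\sigma_j^2$ is a convex combination of the variables $a\sigma_i^2+(1-a)\sigma_j^2$ with $i\in J$ and $j\notin J$. By strict convexity of $v^{p/2}$,

$$\mathbb E|S^\tau\xi|^p\le\mathbb E|g_1|^p\;\mathbb E\big(a\sigma_1^2+(1-a)\sigma_2^2\big)^{p/2}\le\mu-c(\eta),\qquad c(\eta)>0 .$$

So a global maximizer has $\|S\|_\infty\to1$, and (5.1) proves (i).

(ii) Fix an interior time $t_0$. We have $\|R_{t_0}\|_2^2/L\to1$ and $\mathbb E\|(I-P)R_{t_0}\|_2^2=2d=o(L)$. Hence the unit vector in the direction of $PR_{t_0}$ produces an output equal to $(1+o(1))\sqrt L$ at time $t_0$. By (5.1), a global maximizer satisfies $\|Y\|_p^p\ge(1-o(1))L^{p/2}$.

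Apply Lemma 5.1 with $L'=L$. Then $\|Y''\|_p^p\prec N$, so $\|Y''\|_p^p=o(L^{p/2})$, and

$$\|Y\|_p^p\le(1+o(1))L\,\|Y\|_\infty^{p-2}+o(L^{p/2}),\qquad \|Y\|_\infty\le(1+o(1))\sqrt L .$$

Thus $\|Y\|_\infty$ and $\|Y\|_p$ are both asymptotic to $\sqrt L$. Choose $t$ with $|R_t^\tau S|=\|Y\|_\infty$. Lemma 5.1 also gives $\|R_t\|_2\le(1+o(1))\sqrt L$. So $S=\pm R_t/\sqrt L+o(1)$ in $\ell^2$, and

$$\|S\|_\infty\le\|r\|_\infty/\sqrt L+o(1)\to0 .$$

Now (5.1) proves (ii). ∎

Our last theorem shows that the restriction on $l$ in Theorem 4.1 cannot be removed.

**Theorem 5.2.** *Assume* (H1) *and* (H2)*, and suppose that $l(\log N)^{(p-2)/2}/N\to\infty$. With probability tending to one, no local maximizer $Y$ of $V_2^p$ on $\operatorname{Im}X$ satisfies $\|Y-r\|_\infty\le1/2$.*

*Proof.* Let $Y$ be a local maximizer and $\lambda=\|Y\|_p^p/\|Y\|_2^2$. Write any $H\in\operatorname{Im}X$ as $zY+H'$ with $H'$ orthogonal to $Y$. Stationarity gives $\phi(Y)^\tau H'=0$, and (4.8) is nonpositive for $H'$. Therefore

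$$\sum_t|y_t|^{p-2}h_t^2\le\lambda\|H\|_2^2\qquad(H\in\operatorname{Im}X). \tag{5.2}$$

If $\|Y-r\|_\infty\le1/2$, then $\|Y\|_2\ge\|r\|_2-\sqrt N/2$ and $\|Y\|_p^p\le C(\|r\|_p^p+N)$. So, with probability tending to one, $\lambda\le C$ for all such $Y$.

Let $t$ be the first time at which $|r_t|\ge\sqrt{\log N}$. Since $\mathbb P(|r_1|\ge\sqrt{\log N})\ge N^{-2/3}$, we have $t\le N/2$ with probability tending to one. Condition on such a $t$ and on $r_1,\dots,r_t$. The later coefficients are still independent copies of $r_1$.

Put $m=\lfloor n/2\rfloor$. Define $S$ by $s_{-j}=r_{t+j}$ for $1\le j\le m$, with all other entries zero. Then

$$(RS)_u=\sum_{j=1}^mr_{t+j}r_{u+j},\qquad (RS)_t=(1+o_{\mathbb P}(1))m .$$

For $u\ne t$ the summands are conditionally orthogonal. Indeed, in the product of two of them, the largest index occurs once and exceeds $t$. Hence the conditional mean of $\sum_{u\ne t}(RS)_u^2$ is at most $m$ times that of $\|r\|_2^2$. It follows that $\|RS\|_2^2=O_{\mathbb P}(mN)$.

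By (2.4), the vector $H=RPS\in\operatorname{Im}X$ differs from $RS$ by $o_{\mathbb P}(1)$. So $\|H\|_2^2/h_t^2=O_{\mathbb P}(N/l)$. If a local maximizer with $\|Y-r\|_\infty\le1/2$ exists, then (5.2) gives

$$\big(\sqrt{\log N}-1/2\big)^{p-2}\le|y_t|^{p-2}\le C\|H\|_2^2/h_t^2=O_{\mathbb P}(N/l).$$

By the assumption on $l$, the probability of this tends to zero. ∎

The exponent $C_1$ in Theorem 4.1 has not been optimized, and we do not claim that it matches the exponent $(p-2)/2$ in Theorem 5.2.

## References

[1] R.A. Wiggins, Minimum entropy deconvolution, *Geoexploration*, **16** (1978), 21–35.

[2] Tang Jin and Wang Cheng-shu, The global convergence of the GMED iterative algorithm, *J. Comput. Math.*, **9** (1991), 125–133.

[3] D. Donoho, On minimum entropy deconvolution, *Applied Time Series Analysis* II, Academic Press, 1981, 565–608.

[4] O. Shalvi and E. Weinstein, Super-exponential methods for blind deconvolution, *IEEE Trans. Inform. Theory*, **39** (1993), 504–519.

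[5] W.A. Nickerson, Developments in Minimum Entropy Deconvolution, Thesis, University of British Columbia.

[6] G.L. McDonald and Q. Zhao, Multipoint optimal minimum entropy deconvolution and convolution fix: application to vibration fault detection, *Mech. Syst. Signal Process.*, **82** (2017), 461–477.

[7] A. Auddy and M. Yuan, Large dimensional independent component analysis: statistical optimality and computational tractability, arXiv:2303.18156.

[8] H.-W. Kuo, Y. Zhang, Y. Lau and J. Wright, Geometry and symmetry in short-and-sparse deconvolution, arXiv:1901.00256.

[9] Q. Sun and D. Donoho, Convex sparse blind deconvolution, arXiv:2106.07053.

[10] C. Ma, K. Wang, Y. Chi and Y. Chen, Implicit regularization in nonconvex statistical estimation, arXiv:1711.10467.

[11] Y. Chen, Y. Chi, J. Fan and C. Ma, Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval, arXiv:1803.07726.

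[12] Q. Qu, Y. Zhang, Y.C. Eldar and J. Wright, Convolutional phase retrieval via gradient descent, arXiv:1712.00716.

[13] A. Eskenazis, P. Nayar and T. Tkocz, Gaussian mixtures: entropy and geometric inequalities, *Ann. Probab.*, **46** (2018), 2908–2945.

[14] S. Boucheron, G. Lugosi and P. Massart, Concentration Inequalities, Oxford University Press, 2013.

[15] M. Rudelson and R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.*, **18** (2013), no. 82.

[16] N. Tomczak-Jaegermann, The moduli of smoothness and convexity and the Rademacher averages of trace classes $S_p$, *Studia Math.*, **50** (1974), 163–182.

[17] F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, *Comm. Pure Appl. Math.*, **67** (2014), 1877–1904.
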